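# On Total Convexity and the Generalized Proximal Point Algorithm in Reflexive Banach Spaces: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

Butnariu, Iusem and Zălinescu proved that the generalized proximal point algorithm, with bounded coefficients and a sufficiently regular kernel, converges strongly in a reflexive Banach space when the objective is lower semicontinuous, totally convex and has a minimizer. We give a self-contained proof of their whole theorem, error estimates included, based on one chain of three inequalities. The kernel need only be convex, lower semicontinuous and Gâteaux differentiable on the domain of the objective. We also give a short proof that total and uniform convexity on bounded sets are equivalent for proper convex functions, without assuming lower semicontinuity. Finally, we show that their theorem on the outer Bregman projection method needs an additional hypothesis, and we prove it under boundedness and integrability conditions on the constraints.

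*Keywords:* Total convexity, uniform convexity on bounded sets, sequential consistency, generalized proximal point algorithm, outer Bregman projection method

*2020 Mathematics Subject Classification:* Primary: 90C25, 90C48, 26B25; Secondary: 46N10

## 1. Introduction

The purpose of this note is to simplify the proof of the main convergence theorem of Butnariu, Iusem and Zălinescu [5, Theorem 4.5]. That theorem guarantees strong convergence of the generalized proximal point algorithm for totally convex objectives in reflexive spaces. Its hypotheses are recalled in Subsection 3.3.

The algorithm is due to Censor and Zenios [8], who replaced the quadratic term of the classical method [15] by the Bregman distance of a convex function $f$, the kernel. Chen and Teboulle [9] analyzed it in finite dimension by a telescoping inequality, and Butnariu and Iusem [3] studied it in Banach spaces. Güler [12] showed that strong convergence can fail even for the classical method.

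The proof in [5] shows in turn that the Bregman distances between consecutive iterates tend to zero, that the steps do, and that the increments of $f'$ do. It then passes to the limit in an error estimate. This route requires uniform convexity and uniform smoothness of $f$ on bounded sets, and it quotes results from [1], [3], [6] and [18]. The two companion results, Proposition 4.2 and Theorem 4.4 of [5], also rest on substantial earlier work. This suggests three questions.

1) Can the proximal point theorem be proved directly from the definitions, without controlling the steps?

2) Can total and uniform convexity on bounded sets be identified without the characterization theorems of [17] and [18]?

3) What does the same elementary approach give for the outer Bregman projection method?

Question 1) is answered in Section 3. Convergence comes from the observation that the tangent planes of $f$ at the iterates, evaluated at the minimizer, form a bounded nondecreasing sequence. Apart from the definitions, this uses only the two-line Lemma 2.2. Question 2) is answered in Section 2 by computing Bregman distances from the midpoint of a segment. Section 4 treats question 3). There we do not recover the statement of [5] as printed, because one of its conclusions is false without a further assumption.

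The individual inequalities below are known, or are variants of known ones, and are credited where they occur. Our contribution is to show that they suffice. Subsection 3.4 compares the resulting proof with the shortest one we can assemble from the literature.

## 2. Total Convexity and Uniform Convexity Along Segments

**2.1.** Throughout, $X$ is a real Banach space with closed unit ball $B$, and $\inf\emptyset=+\infty$. Let $f:X\to(-\infty,+\infty]$ be proper and convex, and let $f^\circ(x,d)$ be its right hand derivative at $x\in\operatorname{dom}(f)$ in the direction $d$. Difference quotients of convex functions are monotone. Hence, for $x,y\in\operatorname{dom}(f)$ and $s\in(0,1]$,

$$f^\circ(x,y-x)\le\frac{f(x+s(y-x))-f(x)}{s}\le f(y)-f(x).\tag{1}$$

The *Bregman distance* and the *modulus of total convexity*,

$$D_f(y,x)=f(y)-f(x)-f^\circ(x,y-x),$$

$$\nu_f(x,t)=\inf\{D_f(y,x):y\in\operatorname{dom}(f),\ \|y-x\|=t\},$$

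therefore take values in $[0,+\infty]$. One calls $f$ *totally convex at* $x$ if $\nu_f(x,t)>0$ for all $t>0$.

**2.2.** We need the following growth property, which is a form of [4, Proposition 1.2.2(ii)].

**Lemma.** *If $x,y\in\operatorname{dom}(f)$ and $0<t\le\|y-x\|$, then*

$$D_f(y,x)\ge\frac{\|y-x\|}{t}\,\nu_f(x,t).\tag{2}$$

*In particular, $\nu_f(x,\cdot)$ is nondecreasing.*

**Proof.** Put $s=t/\|y-x\|$ and $z=x+s(y-x)$. By (1) and the positive homogeneity of $f^\circ(x,\cdot)$, we have $\nu_f(x,t)\le D_f(z,x)\le sD_f(y,x)$. □

**2.3.** The next lemma compares Bregman distances with the convexity gap at a midpoint. For differentiable $f$, its first inequality is the familiar identity between the Jensen–Bregman and Burbea–Rao divergences (see [14]). Expansion at an intermediate point is a standard device, used for instance in [16, Proposition 6] to prove strict convexity. The second inequality is essentially [4, Proposition 1.2.5].

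**Lemma.** *If $x,y\in\operatorname{dom}(f)$ and $m=\frac12(x+y)$, then*

$$D_f(x,m)+D_f(y,m)\le f(x)+f(y)-2f(m)\le D_f(y,x).\tag{3}$$

**Proof.** The convex function $s\mapsto f(m+s(y-m))$ is finite on $[-1,1]$. Its one-sided derivatives at $0$ are therefore finite, and the left one does not exceed the right one. Thus $f^\circ(m,x-m)+f^\circ(m,y-m)\ge0$, which is the first inequality. The second follows from (1) with $s=\frac12$. □

**2.4.** For a nonempty bounded set $E\subset X$ and $t\ge0$, define

$$\nu_f(E,t)=\inf D_f(y,x),\qquad \overline\mu_f(E,t)=\inf\left[f(x)+f(y)-2f\left(\tfrac{x+y}{2}\right)\right].$$

Both infima are taken over $x\in E\cap\operatorname{dom}(f)$ and $y\in\operatorname{dom}(f)$ with $\|y-x\|=t$. The function $f$ is *totally convex on bounded sets* if $\nu_f(E,t)>0$ for all such $E$ and all $t>0$. It is *uniformly convex on bounded sets* if the same holds for $\overline\mu_f$. It is *sequentially consistent* if $D_f(y^k,x^k)\to0$ implies $\|y^k-x^k\|\to0$ whenever $x^k,y^k\in\operatorname{dom}(f)$ and $\{x^k\}$ is bounded.

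The following result is [5, Proposition 4.2], where the equivalence with (iv) is proved only for lower semicontinuous $f$. That equivalence is quoted for reflexive spaces in [11, Appendix A.2]. Neither restriction is needed.

**Proposition.** *Let $f$ be proper and convex. For every nonempty bounded $E\subset X$ and every $t>0$,*

$$2\nu_f\left(E+\tfrac t2B,\tfrac t2\right)\le\overline\mu_f(E,t)\le\nu_f(E,t).\tag{4}$$

*Moreover, the following conditions are equivalent:*

(i) *$f$ is totally convex on bounded sets;*

(ii) *$f$ is sequentially consistent;*

(iii) *for each nonempty bounded $E$ there is $\eta_E:[0,+\infty)^2\to[0,+\infty)$ such that, for every $a>0$, the function $\eta_E(a,\cdot)$ is continuous, convex, strictly increasing and at most $\nu_f(E,\cdot)$ on $[0,a)$;*

(iv) *$f$ is uniformly convex on bounded sets.*

**Proof.** If $x\in E$ and $\|y-x\|=t$, the midpoint lies in $E+\frac t2B$, at distance $t/2$ from both $x$ and $y$. Taking infima in (3) gives (4), and hence (i)⇔(iv).

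Assume (i), and let $x^k\in E$ and $D_f(y^k,x^k)\to0$. For each $t>0$ we eventually have $D_f(y^k,x^k)<\nu_f(E,t)$, and then $\|y^k-x^k\|<t$ by (2). This proves (ii). Conversely, if $\nu_f(E,t)=0$ for some $t>0$, pairs approaching this infimum violate (ii).

If (i) holds, then (iii) holds with

$$\eta_E(a,t)=\frac1{1+a}\int_0^t\min\{1,\nu_f(E,s)\}\,ds,$$

because the integrand is bounded, nondecreasing and positive for $s>0$. Conversely, (iii) gives $\nu_f(E,t)\ge\eta_E(t+1,t)>\eta_E(t+1,0)\ge0$ for $t>0$. □

## 3. Strong Convergence of the Generalized Proximal Point Algorithm

**3.1.** Let $f$ and $g$ be proper convex functions with $\operatorname{dom}(g)\subseteq\operatorname{Int}(\operatorname{dom}(f))$. Given $x^0\in\operatorname{dom}(g)$ and numbers $\omega_k>0$, the *generalized proximal point algorithm* selects

$$x^{k+1}\in\operatorname*{arg\,min}_{x\in\operatorname{dom}(g)}\left\{g(x)+\omega_kD_f(x,x^k)\right\}.\tag{5}$$

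As in [5], the distance to a minimizer $x^*$ of $g$ is estimated through the nondecreasing function

$$\xi_g(x^*,t)=\sup\{s\ge0:\nu_g(x^*,s)\le st\},\qquad t\ge0.$$

**3.2.** The main theorem uses one standard fact from functional analysis: on a reflexive space, a proper lower semicontinuous convex function with bounded sublevel sets attains its infimum.

**Theorem.** *Let $X$ be reflexive and let $f,g:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Suppose that $\operatorname{dom}(g)\subseteq\operatorname{Int}(\operatorname{dom}(f))$, that $f$ is Gâteaux differentiable at each point of $\operatorname{dom}(g)$, and that $g$ has a minimizer $x^*$ at which it is totally convex. Let $x^0\in\operatorname{dom}(g)$, $\omega_k>0$ and $b:=\sup_k\omega_k<+\infty$.*

*Then the minimum in (5) is attained at every step. It is attained at a unique point if $g$ is totally convex at every point of its domain. Every sequence generated by (5) has the following properties:*

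(i) *$\{x^k\}$ converges strongly to $x^*$ and, for all $k$,*

$$\|x^{k+1}-x^*\|\le\xi_g\left(x^*,b\,\|f'(x^{k+1})-f'(x^k)\|\right);\tag{6}$$

(ii) *$g(x^k)\to g(x^*)$ and, for all $k$,*

$$g(x^k)-g(x^{k+1})\ge\omega_kD_f(x^{k+1},x^k);\tag{7}$$

(iii) *if $f'$ is Lipschitz on a neighborhood of $x^*$ relative to $\operatorname{dom}(g)$, then there is $Q>0$ such that, for all $k$,*

$$\|x^{k+1}-x^*\|\le\xi_g\left(x^*,Q\,\|x^{k+1}-x^k\|\right).$$

**Proof.** Since $x^*$ is a minimizer, $g^\circ(x^*,\cdot)\ge0$. For $y\in\operatorname{dom}(g)$ and $0<t\le\|y-x^*\|$, Lemma 2.2 therefore gives

$$g(y)-g(x^*)\ge D_g(y,x^*)\ge\frac{\|y-x^*\|}{t}\,\nu_g(x^*,t).\tag{8}$$

As $\nu_g(x^*,t)>0$, the sublevel sets of $g$ are bounded, and every minimizing sequence of $g$ converges strongly to $x^*$.

Given $x^k\in\operatorname{dom}(g)$, consider the tangent

$$\ell_k(x)=f(x^k)+\langle f'(x^k),x-x^k\rangle\le f(x).$$

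Step (5) minimizes $F_k=g+\omega_k(f-\ell_k)$. This function is proper, convex, lower semicontinuous and at least $g$, so it has a minimizer $x^{k+1}\in\operatorname{dom}(g)$. If it has two minimizers $u\ne v$, both of its convex summands are affine on $[u,v]$. Then $D_g(v,u)=0$, so $g$ is not totally convex at $u$. The inequality $F_k(x^{k+1})\le F_k(x^k)$ is (7).

We claim that

$$\begin{aligned}
\nu_g(x^*,\|x^{k+1}-x^*\|)&\le g(x^{k+1})-g(x^*)\\
&\le\omega_k\langle f'(x^{k+1})-f'(x^k),\,x^*-x^{k+1}\rangle\\
&\le\omega_k\left[\ell_{k+1}(x^*)-\ell_k(x^*)\right].
\end{aligned}\tag{9}$$

The first inequality follows from (8), and is trivial if $x^{k+1}=x^*$. For the second, put $d=x^*-x^{k+1}$. Minimality gives

$$0\le F_k^\circ(x^{k+1},d)=g^\circ(x^{k+1},d)+\omega_k\langle f'(x^{k+1})-f'(x^k),d\rangle,$$

and $g^\circ(x^{k+1},d)\le g(x^*)-g(x^{k+1})$ by (1). The third holds because the affine function $\ell_{k+1}-\ell_k$ has slope $f'(x^{k+1})-f'(x^k)$ and takes the nonnegative value $f(x^{k+1})-\ell_k(x^{k+1})$ at $x^{k+1}$.

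By (9), the sequence $\{\ell_k(x^*)\}$ is nondecreasing. It is bounded above by $f(x^*)$, so its increments tend to zero. Since $\omega_k\le b$, (9) gives $g(x^k)\to g(x^*)$, and hence $x^k\to x^*$ strongly.

With $s=\|x^{k+1}-x^*\|$, the first two inequalities in (9) give $\nu_g(x^*,s)\le sb\,\|f'(x^{k+1})-f'(x^k)\|$. The definition of $\xi_g$ now yields (6).

Under the hypothesis of (iii), convergence to $x^*$ provides $L>0$ with $\|f'(x^{k+1})-f'(x^k)\|\le L\|x^{k+1}-x^k\|$ for all large $k$. Enlarging $L$ covers the finitely many other indices, since both sides vanish when $x^{k+1}=x^k$. By (6), we may take $Q=bL$. □

**3.3.** Theorem 3.2 contains all of [5, Theorem 4.5]. In addition to our hypotheses, that theorem assumes that:

- $\operatorname{dom}(g)$ is closed, and $g$ is totally convex at each of its points;
- the sets $\{y\in\operatorname{dom}(g):D_f(x,y)\le\alpha\}$ are bounded for $x\in\operatorname{dom}(g)$ and $\alpha>0$;
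- $f$ is uniformly convex and uniformly smooth on bounded subsets of $\operatorname{dom}(g)$.

It concludes that the iteration is well defined and satisfies (i) and (ii). It asserts the estimate in (iii) in two cases: $X=\mathbb R^n$ with $f$ twice continuously differentiable on $\operatorname{Int}(\operatorname{dom}(f))$, and $X$ a Hilbert space with $f=\|\cdot\|^2$. In both cases $f'$ is Lipschitz near $x^*$.

**3.4.** Since $\ell_k(x^*)=f(x^*)-D_f(x^*,x^k)$, the last two inequalities in (9) are a form of the estimate of Chen and Teboulle [9]. Banach space versions appear in [3, Lemma 2] and, for monotone operators, in [2, Proposition 2.5]. The deduction of (6) is the one in [5]. The difference is that [5] derives convergence from (6), and must therefore prove that its right hand side tends to zero. Here (6) is a by-product, and that whole part of the argument disappears.

The shortest route to strong convergence that we can assemble from the literature has two stages:

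1. Show that $\{x^k\}$ is a minimizing sequence, using [3, Corollary 1] or, for Legendre kernels, [13, Theorem 4.1].
2. Apply the result of Volle and Zălinescu [16, Proposition 5] on strong minima. Its hypothesis is obtained from total convexity through [5, Lemma 3.3], which relies on a theorem about convex envelopes from [17].

Our proof follows the same outline, but replaces the first stage by (9) and the second by (8). In addition, (8) gives the existence of the iterates. As a result, the proof needs no theory of Legendre functions or Bregman resolvents, no subdifferential sum rule, no convex envelopes and no analysis of weak accumulation points.

## 4. The Outer Bregman Projection Method

**4.1.** In this section $X$ is separable, smooth and uniformly convex, $r>1$ and $f=\|\cdot\|^r$. We use the following standard facts (see [10]). The space $X$ is reflexive. The duality mapping $J=f'$ is a bijection onto $X^*$, with $\langle Jx,x\rangle=r\|x\|^r$ and $\|Jx\|=r\|x\|^{r-1}$. The conjugate $f^*$ is a positive multiple of $\|\cdot\|^{r/(r-1)}$, is strictly convex, and has the norm continuous derivative $J^{-1}$.

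It is known that $f$ is uniformly convex on bounded sets [17]; we recall why. Otherwise there would be bounded sequences with $\|x^k-y^k\|=t>0$ whose gaps in (3) tend to zero. Along a subsequence, the norms of $x^k$, $y^k$ and their midpoints converge to $\alpha$, $\beta$ and $\gamma\le\frac12(\alpha+\beta)$, with $\alpha^r+\beta^r=2\gamma^r$. This forces $\alpha=\beta=\gamma\ge t/2$, contrary to the uniform convexity of $X$. By Proposition 2.4, $f$ is sequentially consistent.

**4.2.** Let $(\Omega,\mathcal A,\rho)$ be a complete probability space. Let $h:\Omega\times X\to\mathbb R$ be measurable in its first variable, and convex and continuous in its second. The problem is to find $x$ with

$$h(\omega,x)\le0\quad\text{for almost every }\omega.\tag{10}$$

The method of Butnariu and Resmerita [6] chooses a measurable selector $\Gamma_k(\omega)\in\partial h(\omega,\cdot)(x^k)$ and sets

$$y^k(\omega)=J^{-1}\left[Jx^k+s_k(\omega)\Gamma_k(\omega)\right],\qquad x^{k+1}=\int_\Omega y^k\,d\rho.\tag{11}$$

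Here $s_k(\omega)=0$ if $h(\omega,x^k)\le0$. Otherwise $s_k(\omega)$ is determined by

$$\langle\Gamma_k(\omega),y^k(\omega)-x^k\rangle=-h(\omega,x^k).\tag{12}$$

Theorem 4.4 of [5] assumes that (10) has a solution $x^*$ for which

$$D_f(x^*,y)=\|x^*\|^r+(r-1)\|y\|^r-\langle Jy,x^*\rangle\tag{13}$$

is convex in $y$. Writing $h^+=\max\{0,h\}$, one of its conclusions is

$$\lim_{k\to\infty}\int_\Omega h^+(\omega,x^k)\,d\rho(\omega)=0.\tag{14}$$

This does not hold without a further assumption. Take $X=\mathbb R$, $r=2$ and $\Omega=(0,1)$ with Lebesgue measure. Let $h(\omega,x)=x/\omega$ for $\omega<\frac12$, and $h(\omega,x)=0$ otherwise. The hypotheses hold with $x^*=0$. Starting from $x^0=1$ we get $x^k=2^{-k}$, and every integral in (14) is infinite.

**4.3.** For $R>0$ put $M_R(\omega)=\sup_{\|x\|\le R}h^+(\omega,x)$, which is measurable because $X$ is separable. The conditions on $M_R$ below do not appear in [5, Theorem 4.4]. We make no claim about conclusion (ii) when its condition fails. The proof follows the averaging scheme behind [6] and [5], but applies sequential consistency pointwise in $\omega$, so that the convex minorants of Proposition 2.4(iii) are not needed.

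**Theorem.** *In the setting of Subsections 4.1 and 4.2, suppose that (10) has a solution $x^*$ such that $D_f(x^*,\cdot)$ is convex. Then, for every $x^0\in X$:*

(i) *the sequence (11) is well defined and bounded, has weak accumulation points, and satisfies $\|x^{k+1}-x^k\|\to0$;*

(ii) *if each $M_R$ is finite almost everywhere, every weak accumulation point solves (10);*

(iii) *if each $M_R$ is integrable, (14) holds.*

**Proof.** Discard the null set on which $h(\omega,x^*)>0$. By (13), the set $K=\{y:D_f(x^*,y)\le D_f(x^*,x^0)\}$ is bounded. Also, the convex function $D_f(x^*,\cdot)$ is locally bounded, hence continuous. Suppose that $x^k\in K$ has been constructed.

The graph of $\omega\mapsto\partial h(\omega,\cdot)(x^k)$ is product measurable, since the subgradient inequality need only be tested on a countable dense set. A multifunction from a complete probability space to a Polish space, with nonempty values and measurable graph, has a measurable selector [7, Theorem III.22]. As $X^*$ is separable, $\Gamma_k$ exists.

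Fix $\omega$ with $h(\omega,x^k)>0$, and write $\Gamma=\Gamma_k(\omega)$. The subgradient inequality gives

$$\langle\Gamma,x^*-x^k\rangle\le-h(\omega,x^k),\tag{15}$$

so $\Gamma\ne0$. The function $\theta(s)=\langle\Gamma,J^{-1}(Jx^k+s\Gamma)\rangle$ is the derivative of the strictly convex, superlinear function $s\mapsto f^*(Jx^k+s\Gamma)$. It is therefore an increasing bijection of $\mathbb R$. Equation (12) reads $\theta(s)=\theta(0)-h(\omega,x^k)$, so it has a unique solution, and this solution is negative. Moreover, $s_k(\omega)<c$ exactly when $\theta(c)>\theta(0)-h(\omega,x^k)$. Thus $s_k$ and $y^k$ are measurable.

Expanding the Bregman distances gives, for every $\omega$,

$$D_f(x^*,x^k)-D_f(x^*,y^k)-D_f(y^k,x^k)=s_k\langle\Gamma_k,x^*-y^k\rangle\ge0,$$

where the sign follows from (12) and (15) when $s_k\ne0$. Hence $y^k$ takes its values in $K$ and is Bochner integrable. Jensen's inequality yields

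$$D_f(x^*,x^{k+1})+\int_\Omega D_f(y^k,x^k)\,d\rho\le D_f(x^*,x^k).$$

In particular $x^{k+1}\in K$, which completes the induction. Weak accumulation points exist by reflexivity.

Summing the last inequality shows that $\sum_kD_f(y^k(\omega),x^k)<+\infty$ almost everywhere. By sequential consistency, $\|y^k(\omega)-x^k\|\to0$ almost everywhere. Bounded convergence then gives $\|x^{k+1}-x^k\|\le\int_\Omega\|y^k-x^k\|\,d\rho\to0$, and (i) is proved.

Choose $R$ with $K+B\subseteq RB$. When $h(\omega,x^k)>0$, the subgradient inequality on $x^k+B$ gives $\|\Gamma_k(\omega)\|\le M_R(\omega)$. Under the hypothesis of (ii), (12) therefore implies

$$h^+(\omega,x^k)\le M_R(\omega)\,\|y^k(\omega)-x^k\|\to0\quad\text{almost everywhere.}$$

Assertion (ii) follows from the weak lower semicontinuity of $h^+(\omega,\cdot)$. Since $h^+(\cdot,x^k)\le M_R$, assertion (iii) follows by dominated convergence. □
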